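# Lower Bounds for Randomized Algorithms That Find Infeasibility Certificates by Exact Scaled Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of finding a nonzero point of $S\cap K$, where $S$ is a linear subspace and $K$ is the nonnegative orthant in $\mathbb R^n$ or the cone of $n\times n$ positive semidefinite matrices. Our algorithms access $S$ only through exact scaled projections, with arbitrary symmetric positive definite scalings. They may be randomized, and all other computation is free. For every $\varepsilon>0$, we prove that they need $\Omega(n^{1/8-\varepsilon})$ projections in the linear case and $\Omega(n^{3/8-\varepsilon})$ in the semidefinite case. This holds even if $S$ contains a point of trace one whose entries (respectively, eigenvalues) are all at least $1/(5n)$. For an approximate version of the problem, with a condition and accuracy parameter $\kappa$ below these thresholds, we show that the complexity is $\Theta(\kappa)$. The proof rests on a formula for the law of a random subspace given the answers to adaptively chosen Newton systems.

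**Keywords:** infeasibility certificates, linear programming, semidefinite programming, scaled projections, interior-point methods, oracle complexity

**AMS Subject Classification:** 90C05, 90C22, 90C51, 90C60, 68Q17

# 1 Introduction, Definitions and Notation

Let $(E,K)$ be either $(\mathbb R^n,\mathbb R^n_+)$ (the *linear case*) or $(\mathbb S^n,\mathbb S^n_+)$ with the trace inner product (the *semidefinite case*). Let $e$ be the vector of ones or the identity matrix. We assume that $4$ divides $n$, and we write $N=2M:=\dim E$ and $\nu:=N/n$. Given a subspace $S\subset E$, consider the problem

$$(CFP)\qquad \text{find } x\in S\cap K,\quad x\neq0.$$

Farkas-type infeasibility certificates are solutions of such problems. Lara and Tunçel [14] study them through Ye's measure $\sigma$, the width of $K$, and the measure $\bar\chi$. For $S=\mathcal R(A^T)$, the last of these is the supremum of the norms of the *scaled projections* $A^T(AHA^T)^{-1}AH$ over positive diagonal $H$. These measures bound the work of algorithms from above. For example, $O(\sqrt n\ln(n/\sigma))$ interior-point iterations suffice in the linear case [22]. We ask how many scaled projections are *necessary*.

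A *query* is a pair $(H,g)$, where $H$ is a symmetric positive definite operator on $E$ and $g\in E$. Its *answer* is the unique pair $(x,s)$ with

$$Hx+s=g,\qquad x\in S,\qquad s\in S^\perp .$$

An *algorithm* chooses each query, and finally its output, as a measurable function of the previous answers and a random seed. Answers are exact. We do not restrict the structure or the condition number of $H$. The model covers weighted least squares problems, the Newton systems of primal, dual and Nesterov–Todd interior-point methods [17], and the projections of rescaling methods [18]. It also covers the random right-hand sides used to estimate leverage scores in [15].

For $\kappa\ge1$, let $\mathcal S(\kappa)$ be the set of $M$-dimensional subspaces that contain a point $b$ with

$$b-e\in K,\qquad \langle e,b\rangle\le5n,\qquad \|b\|^2\le\kappa n .$$

Thus $K$ contains a ball around $b/\|b\|$ whose radius is $\kappa^{-1/2}$ times the width $n^{-1/2}$ of $K$. In the linear case, every $S\in\mathcal S(\kappa)$ has $\sigma(S)\ge1/(5n)$. A *$\kappa$-solution* is a nonzero $x\in S$ with

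$$\operatorname{dist}(x,K)\le\frac{\langle e,x\rangle}{\sqrt{\kappa n}} .$$

Every solution of $(CFP)$ is a $\kappa$-solution. Put $\theta:=1/8$ in the linear case and $\theta:=3/8$ in the semidefinite case.

**Theorem 1.1** *For every $\varepsilon\in(0,1/10)$ there are $c,\kappa_0>0$ such that the following hold whenever $\kappa_0\le\kappa\le n^{\theta-\varepsilon}$.*

*(a) There is a distribution on $\mathcal S(\kappa)$ under which every algorithm making at most $c\kappa$ queries outputs a $\kappa$-solution with probability $o(1)$, uniformly as $n\to\infty$.*

*(b) A deterministic algorithm finds a $\kappa$-solution for every $S\in\mathcal S(\kappa)$ with $\lceil4\kappa\rceil$ queries, all having $H=I$.*

**Corollary 1.1** *Suppose a randomized algorithm solves $(CFP)$ with probability at least $1/2$ whenever $S$ contains a point $b$ with $b-e\in K$ and $\langle e,b\rangle\le5n$. Then, for every $\varepsilon>0$, it needs $\Omega(n^{1/8-\varepsilon})$ queries in the linear case and $\Omega(n^{3/8-\varepsilon})$ queries in the semidefinite case.*

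For $\kappa$-solutions in the stated range, rescaling and randomization together save only a constant factor. Moreover, the rate of about $n^{1/3}$ solves known for $\ell_\infty$ regression at fixed accuracy [12] cannot be attained for semidefinite feasibility in this model.

Our exponents fall short of the interior-point exponent $1/2$. The bounds concern finding a point, and we do not prove them for the decision problem. They do not apply to algorithms that inspect the entries of $A$.

Lower bounds for particular families of path-following methods appear in Todd–Ye [20], Deza–Nematollahi–Terlaky [10] and Allamigeon–Gaubert–Vandame [1]. Bubeck, Cohen, Lee and Li [6] bound barrier parameters from below. For algorithms that use only matrix–vector products, there are randomized lower bounds for eigenvalue problems and linear systems [19, 5, 9], and deterministic ones for packing and covering problems [11]. None of these results covers arbitrary algorithms that can solve a linear system in one step. We take the idea of a hidden chain from first-order lower bounds [16, 23], and the use of truncated likelihood ratios from Simchowitz, El Alaoui and Recht [19].

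In Section 2, we determine what scaled projections reveal about a uniformly random subspace. Each answer multiplies the conditional density by a determinant, and we control these determinants uniformly in $H$. In Section 3, we plant a chain in the random subspace. Section 4 shows that the distant part of the chain stays hidden. Section 5 shows that one query advances only a bounded number of links, and completes the proof.

Elements of $E$ are treated as column vectors in an orthonormal basis. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. For $x\in E$, $\|x\|_1$ and $\|x\|_\infty$ are the norms of its vector of entries or eigenvalues. The compression of $H$ to a subspace $S$ is $H|_S$. Constants in $O(\cdot)$ are absolute, and $n$ is sufficiently large in terms of $\varepsilon$.

# 2 Scaled Projections onto a Random Subspace

Let $\mu$ be the uniform distribution on the $M$-dimensional subspaces of $E$. Fix a deterministic algorithm.

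After $t\le N/4$ queries, let $X$ and $Y$ be the $N\times t$ matrices obtained by Gram–Schmidt orthonormalization of the answers $x_1,\dots,x_t$ and $s_1,\dots,s_t$. Define

$$P:=(X+Y)/\sqrt2,\qquad D:=(X-Y)/\sqrt2,\qquad J:=I-XX^T-YY^T,\qquad E_t:=\mathcal R(J).$$

Note that $P^TD=0$. The subspaces consistent with the answers are $S=\mathcal R(X)\oplus S'$, where $S'\subset E_t$ has dimension $M-t$. Let $\mu_{X,Y}$ be the uniform distribution on them.

For positive definite $H$, let $H'$ be the Schur complement of $X^THX$ in $H|_{\mathcal R(Y)^\perp}$. It acts on $E_t$, and

$$\det(H|_S)=\det(X^THX)\det(H'|_{S'}).\tag{1}$$

Let $(x,s)$ answer the next query $(H,g)$. By elimination, $(x',s'):=(Jx,Js)$ answers a *reduced query* $(H',g')$ for $S'$, and it determines $(x,s)$. If $g'=0$, the answer is known in advance, so we assume that such queries are never made. For all distributions below, $x'$ and $s'$ are then almost surely nonzero. Their normalizations are the next columns of $X$ and $Y$.

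For $\lambda>0$, let $T_\lambda:=(\lambda I-H')(\lambda I+H')^{-1}$ on $E_t$, extended by zero to $E$. Let $g_\lambda$ be the unit vector along $(\lambda I+H')^{-1}g'$. Then $\|T_\lambda\|\le1$ and

$$(\lambda x'+s')-T_\lambda(\lambda x'-s')\in\mathbb R\,g_\lambda .\tag{2}$$

We start with a single query, using the coarea formula as in [4, Chapter 13]. Let $\omega_j$ be the area of the unit sphere in $\mathbb R^j$.

**Lemma 2.1** *Let $S\sim\mu$ and $g\ne0$. Write $s=g-Hx$, and let $dx$ be the surface measure on $\mathcal Q:=\{x:\langle x,s\rangle=0\}$. The joint law of $S$ and the answer $x$ is*

$$\frac{\omega_M^2}{\omega_N\omega_{N-1}}\cdot\frac{\det(H|_S)}{(\|x\|\|s\|)^{M-1}\|s-Hx\|}\;\mu_{x,s}(dS)\,dx .$$

**Proof.** A tangent vector to the Grassmannian at $S$ is a linear map $Z:S\to S^\perp$. Let $\Pi$ be the orthogonal projection onto $S$, and put $R:=I-\Pi+\Pi H$. Differentiating the conditions $x\in S$ and $s\in S^\perp$ gives

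$$R\dot x=Zx+Z^Ts.$$

The map $Z\mapsto Zx+Z^Ts$ has range $(s-x)^\perp$. Its nonzero singular values are $\|x\|$ and $\|s\|$, each $M-1$ times, and $\|s-x\|$. We also have $\det R=\det(H|_S)$ and $R^T(s-x)=s-Hx$. Hence $R$ maps the tangent space $(s-Hx)^\perp$ of $\mathcal Q$ onto $(s-x)^\perp$, multiplying volumes by $\det(H|_S)\|s-x\|/\|s-Hx\|$.

The normal Jacobian of $S\mapsto x$ is therefore $(\|x\|\|s\|)^{M-1}\|s-Hx\|/\det(H|_S)$. Each fiber is a Grassmannian of $(M-1)$-planes in dimension $N-2$. The constant in the statement is the ratio of the volumes of the two Grassmannians. □

A *weight of degree $t$* is a positive multiple of a product of $t$ functions $S\mapsto\det(H_j|_S)$, with each $H_j$ positive definite. Lemma 2.1, equation (1) and induction give the following.

**Corollary 2.1** *If $S\sim\mu$, its conditional law given the first $t$ answers is proportional to $\prod_{j\le t}\det(H_j|_S)\,\mu_{X,Y}(dS)$. The product is a weight of degree $t$ in $S'$.*

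We control weights by the Cauchy–Binet formula, a familiar tool in the study of $\bar\chi$ (see [13]). The *distance* between two $M$-planes is $M$ minus the dimension of their intersection. Two distributions are *within distance $\ell$* if they can be coupled so that this distance never exceeds $\ell$.

**Lemma 2.2** *If $\Delta$ is a weight of degree $t$ and $\mu'$ is within distance $\ell$ of $\mu$, then $\int\Delta\,d\mu'\le N^{2t\ell}\int\Delta\,d\mu$.*

**Proof.** For a unit vector $z$, let $\rho_z:=I-2zz^T$. Let the columns of $G$ be an orthonormal basis of $S$. Then $\det(H|_{\rho_zS})$ is the sum of the squared maximal minors of $H^{1/2}(G-2zz^TG)$. The update has rank one, so on the unit sphere each minor is a quadratic form in $z$. Thus $\Delta(\rho_zS)$ is a sum of squares of forms of degree $2t$.

These forms make up a rotation-invariant space of dimension at most $N^{2t}$. For an orthonormal basis of such a space, the sum of the squares is constant and equals the dimension. By Cauchy–Schwarz,

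$$\max_z\Delta(\rho_zS)\le N^{2t}\,\mathbb E_z\Delta(\rho_zS).$$

Every plane within distance $\ell$ of $S$ has the form $\rho_{z_1}\cdots\rho_{z_\ell}S$. Apply the inequality to each $z_i$ in turn, and integrate over $S\sim\mu$, which is invariant under reflections. □

**Lemma 2.3** *The distribution proportional to $\det(H|_S)\mu_{x,s}(dS)$ is within distance $5$ of $\mu$.*

**Proof.** Realize $\mu$ as the span of $M$ Gaussian vectors. Replace one of them by $x$ and project the others onto $\{x,s\}^\perp$. This shows that $\mu_{x,s}$ is within distance $3$ of $\mu$. By (1), it remains to show that, in any even dimension $2M$, the distribution proportional to $\det(H|_S)\mu(dS)$ is within distance $2$ of $\mu$.

Write $S=\mathcal R(G)$ with $G$ Gaussian, in an eigenbasis of $H$. The matrix $G^TG$ is independent of $S$. By Cauchy–Binet, our distribution is therefore a mixture of laws of $\mathcal R(G)$ in which one $M\times M$ row block $G_1$ has its density multiplied by a constant times $\det(G_1)^2$.

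The law of such a block is characterized by two properties: it is invariant under left orthogonal multiplication, and its Gram matrix is Wishart with $M+2$ degrees of freedom. Take independent standard Gaussian matrices $G_1$ and $\Gamma$, of sizes $M\times M$ and $M\times2$, and put $W:=G_1^{-T}\Gamma$. Then $(I+WW^T)^{1/2}G_1$ has both properties. It differs from $G_1$ by a matrix of rank at most $2$. □

Call $\lambda>0$ *balanced* for a reduced answer if $|\ln(\lambda\|x'\|/\|s'\|)|\le1/N$. Let $\xi_\lambda$ be the unit vector along $\lambda x'-s'$.

**Proposition 2.1** *Let $S\sim\mu$ and condition on the first $t$ answers. There is a set $\Lambda$ of at most $2N^4$ positive numbers such that the following hold for the next answer.*

*(a) The probability that no $\lambda\in\Lambda$ is balanced is at most $N^{10t}\exp(-N^2/3)$.*

*(b) For each $\lambda$, the law of $\xi_\lambda$, restricted to the event that $\lambda$ is balanced, has density $O(N^{10t+1})$ with respect to the uniform distribution on the unit sphere of $E_t$.*

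**Proof.** By Corollary 2.1, the conditional density of $S'$ is a weight of degree $t$. By Lemmas 2.1–2.3, the law of the reduced answer is at most $N^{10t}$ times its law for uniform $S'$. So it suffices to treat $t=0$; the argument in $E_t$ is the same.

(a) With $S=\mathcal R(G)$ and $G$ Gaussian, both $\det(G^THG)^2\|x\|^2$ and $\det(G^THG)^2\|s\|^2$ are nonzero polynomials in $G$ of degree at most $2N$. The Carbery–Wright inequality [7] states that a polynomial $f$ of degree $d$ in Gaussian variables satisfies $\Pr(|f|\le\delta\|f\|_{L_2})=O(d\delta^{1/d})$. Use it with $\delta=\exp(-N^3)$, and use Markov's inequality for the upper tail. With the required probability, $\ln(\|s\|/\|x\|)$ lies in a fixed interval of length $2N^3$. Choose $\Lambda$ from a grid in that interval.

(b) Replacing $H$ by $H/\lambda$, we may take $\lambda=1$. Let $\bar x,\bar s$ be the normalizations of $x,s$. Put $C:=(I+H)^{-1}$ and

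$$c_1:=\bar x^TC\bar x,\qquad c_2:=\bar s^TC\bar s,\qquad c_3:=\bar x^TC\bar s,\qquad c_*:=\min\{1-c_1,c_2\}.$$

Let $H'$ be the Schur complement on $\{x,s\}^\perp$. The mean of $\det(H'|_{S'})$ is the elementary symmetric function of degree $M-1$ in the eigenvalues of $H'$, divided by $\binom{N-2}{M-1}$. This is at most $N2^{2-N}\det(I+H')$. By (1),

$$\begin{aligned}\int\det(H|_S)\,d\mu_{x,s}&\le N2^{2-N}\det\big((I+H-\bar x\bar x^T)|_{s^\perp}\big)\\&=N2^{2-N}\det(I+H)\,[c_2(1-c_1)+c_3^2].\end{aligned}$$

Since $0\prec C\prec I$, we have $c_3^2\le c_1c_2$ and $c_3^2\le(1-c_1)(1-c_2)$. Hence the bracket is at most $c_*$.

Change variables to $d:=x-s=(I+H)x-g$. On $\mathcal Q$, the derivative of $\langle x,s\rangle$ along the vector $d$ is

$$-(1-c_1)\|x\|^2-c_2\|s\|^2\le-c_*\|d\|^2 .$$

In particular, each ray in the variable $d$ meets $\mathcal Q$ at most once. The gradient of $\langle x,s\rangle$ in $x$ is $s-Hx$. Polar coordinates in Lemma 2.1 now bound the density of $d/\|d\|$ by

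$$\frac{\omega_M^2}{\omega_{N-1}}\,N2^{2-N}\left(\frac{\|d\|^2}{\|x\|\|s\|}\right)^{M-1}.$$

The first factor is $2\sqrt\pi\,\Gamma(M-\frac12)/\Gamma(M/2)^2=O(2^M)$. On the balanced event, the last factor is at most $(2\cosh(1/N))^{M-1}=O(2^M)$. □

**Corollary 2.2** *Let $S\sim\mu$, and let $Z$ be a fixed $N\times t$ matrix with $\|Z\|_F\le N$. Then*

$$\mathbb E\exp\langle Z,D\rangle\le N^{6t^2}\exp\left(\frac{\|Z\|_F^2}{2(N-2t)}\right).$$

**Proof.** If $\lambda$ is balanced, the new column of $D$ is within $1/N$ of $\xi_\lambda$. A uniform unit vector $\xi$ in dimension $N'$ satisfies $\mathbb E\exp\langle z,\xi\rangle\le\exp(\|z\|^2/(2N'))$. By Proposition 2.1, column $j+1$ satisfies the same conditional bound with an extra factor $N^{10j+6}$. Multiply these bounds. □

We finish with a likelihood ratio. If $\hat S\sim\mu$, then $\Sigma^{1/2}\hat S$ has density $\det(\Sigma)^{-M/2}\det(\Sigma^{-1}|_S)^{-M}$ with respect to $\mu$ (Chikuse [8]).

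**Proposition 2.2** *Suppose $\Sigma$ has the eigenvalues $\eta^2<1$ and $\eta^{-2}$, each with multiplicity $\ell$, and all its other eigenvalues are $1$. The likelihood ratio of the first $t$ answers, for $\Sigma^{1/2}\hat S$ against $\hat S$, is at most*

$$(N^2/\eta)^{2t\ell}\,\big[\det(X^T\Sigma^{-1}X)\det(Y^T\Sigma Y)\big]^{-(M-t)/2}.$$

**Proof.** Let $\Omega:=(\Sigma^{-1})'$ be the Schur complement on $E_t$. Since $\det\Sigma=1$, we have $\det\Omega=\det(Y^T\Sigma Y)/\det(X^T\Sigma^{-1}X)$. By (1),

$$\det(\Sigma^{-1}|_S)^{-M}=\det(\Sigma^{-1}|_S)^{-t}\,\big[\det(X^T\Sigma^{-1}X)\det(Y^T\Sigma Y)\big]^{-(M-t)/2}\rho(S'),$$

where $\rho$ is the density of the image of a uniform $S'$ under $\Omega^{-1/2}$. The likelihood ratio is the conditional mean of this expression.

The first factor is at most $\eta^{-2t\ell}$, by interlacing. Since $\Omega-I$ has rank at most $2\ell$, Corollary 2.1 and Lemma 2.2 bound the conditional mean of $\rho$ by $N^{4t\ell}$. □

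# 3 A Subspace with a Hidden Chain

Put

$$L:=\lfloor\kappa/72\rfloor,\quad r:=\lfloor n/(8L^2)\rfloor,\quad w:=n^{\varepsilon/2},\quad m:=wL^2,\quad\eta:=N^{-10}.$$

A factor $N^{O(L^2)}$ is then $\exp(o(m))$. We use three small quantities:

$$\gamma:=\sqrt{\frac mN},\qquad\phi:=\sqrt{\frac{w(\nu+m)}N},\qquad\zeta:=\begin{cases}wL^2/\sqrt n&\text{(linear)},\\ w(L/n+L^3/n^{3/2})&\text{(semidefinite)}.\end{cases}$$

Substituting $L\le n^{\theta-\varepsilon}$ gives $\gamma\le\min\{\zeta,\phi\}$, $\phi=o(1)$, and

$$\frac{w^2\zeta\phi\,n}{\sqrt r}=o(1),\qquad w^2L\zeta=o(1),\qquad w^3\zeta^2\sqrt N\le L,\qquad\gamma L^{3/2}\ln n=o(1).\tag{3}$$

The first condition determines $\theta$. Its left side is $O(w^4L^4/\sqrt n)$ in the linear case and $O(w^{7/2}(L^2/n+L^4/n^{3/2}))$ in the semidefinite case.

An *atom* $y$ is a uniformly random coordinate vector in the linear case. In the semidefinite case, it is $uu^T$ for a uniformly random unit vector $u$. Using $2Lr$ independent atoms, form independent vectors $\psi_j^+,\psi_j^-$, $1\le j\le L$, each of the form

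$$\psi=r^{-1/2}\sum_{l=1}^r(y_l-e/n).$$

The atoms of $\psi_j^\pm$ make up *block $j$*. Let $\alpha_0:=e/\sqrt n$, and let $\Psi$ be the matrix whose columns are $\alpha_0$ and all the $\psi_j^\pm$. Define

$$\alpha_j:=(\psi_j^++\psi_j^-)/\sqrt2,\qquad\beta_j:=(\psi_j^+-\psi_j^-)/\sqrt2 .$$

Orthonormalize $\alpha_0,\beta_1,\alpha_1,\dots,\alpha_{L-1},\beta_L$ in this order, and denote the results by bars. In a degenerate step, choose a new unit vector as a function of the earlier ones. The *links* are the orthonormal pairs

$$u_j:=\frac{\bar\alpha_{j-1}+\bar\beta_j}{\sqrt2},\quad v_j:=\frac{\bar\alpha_{j-1}-\bar\beta_j}{\sqrt2}\quad(j<L),\qquad u_L:=\bar\alpha_{L-1},\quad v_L:=\bar\beta_L .$$

Link $j$ depends only on blocks $1,\dots,j$. Let $U_k$ and $V_k$ have the columns $u_j$ and $v_j$ with $j>k$, and put

$$\Pi_k:=U_kU_k^T+V_kV_k^T,\qquad B_k:=I-\Pi_k+\eta^{-1}U_kU_k^T+\eta V_kV_k^T .$$

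Our random instance is

$$S:=B_0\hat S,\qquad\text{with }\hat S\sim\mu\text{ independent of the atoms.}$$

Each $u_j$ almost lies in $S$, and each $v_j$ almost lies in $S^\perp$. Projecting $\bar\alpha_{j-1}$ reveals $\bar\beta_j$. Passing from $\beta_j$ to $\alpha_j$, however, is a nonlinear operation, roughly the taking of an absolute value.

Let $\mathcal G$ be the event that $\|\Psi^T\Psi-I\|_F\le\gamma$ and the sum of all atoms satisfies $\|\sum y\|_\infty\le\ln n$.

**Lemma 3.1** *We have $\Pr(\mathcal G)=1-o(1)$. Moreover, suppose $\Psi'$ is obtained from $\Psi$ by omitting some summands, and the remaining atoms satisfy $\|\sum y\|_\infty\le2\ln n$. Then*

$$\|\Psi'c\|_\infty=O(\|c\|\ln n/\sqrt r),\qquad\|\Psi'c\|=O(\|c\|\sqrt{\ln n}).\tag{4}$$

**Proof.** The vector $y-e/n$ is centered and isotropic in $e^\perp$, and has squared norm $1-1/n$. So each entry of $\Psi^T\Psi-I$ has second moment $O(1/N)$. The first condition of $\mathcal G$ therefore fails with probability $O(1/w)$.

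For the second condition we use the matrix Chernoff bound [21]. It states that a sum of independent positive semidefinite $n\times n$ matrices of norm at most $1$, whose mean is at most $I$, has norm above $a\ge3$ with probability at most $n(3/a)^a$.

The first bound in (4) follows from $\|\sum b_ly_l\|_\infty\le\max|b_l|\,\|\sum y_l\|_\infty$ and $Lr\le n$. For the second, the Gram matrix of the atoms is nonnegative with row sums at most $2\ln n$, and centering is an orthogonal projection. □

On $\mathcal G$, orthonormalization multiplies the matrix of the $\alpha$'s and $\beta$'s on the right by $I+O(\gamma)$, with the error measured in Frobenius norm. We use this repeatedly.

**Lemma 3.2** *With probability $1-o(1)$, $S\in\mathcal S(\kappa)$. On $\mathcal G$, the vector $f:=\sqrt2\sum_{j<L}v_j+\bar\beta_{L-1}$ satisfies $\|f\|\le\sqrt{2L}$ and $f-e/(3\sqrt n)\in K$.*

**Proof.** Consider

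$$\bar b:=\sqrt2\sum_{j<L}u_j+u_L=\alpha_0+\sum_{j=1}^{L-1}(\bar\alpha_j+\bar\beta_j),\qquad f=\alpha_0+\sum_{j=1}^{L-2}(\bar\alpha_j-\bar\beta_j).$$

Without the bars, these are $\alpha_0+\sqrt2\sum\psi_j^+$ and $\alpha_0+\sqrt2\sum\psi_j^-$. Both lie in $e/(2\sqrt n)+K$, since $L\sqrt{2r}/n\le1/(2\sqrt n)$. On $\mathcal G$, restoring the bars adds $\Psi c$ with $\|c\|=O(\gamma\sqrt L)$. By (3) and (4), $\|\Psi c\|_\infty=o(1/\sqrt n)$. Hence $\bar b$ and $f$ lie in $e/(3\sqrt n)+K$.

Let $\hat\Pi$ be the projection onto $\hat S$. Since $\mathbb E\|U_0^T\hat\Pi U_0-I/2\|_F^2=O(L^2/N)$, we have $U_0^T\hat\Pi U_0\succeq I/4$ with probability $1-o(1)$. In that case some $z\in\hat S$ has $U_0U_0^Tz=\eta\bar b$ and $\|z\|\le2\eta\|\bar b\|$. The point $b:=4\sqrt n\,B_0z\in S$ is within $O(\eta\sqrt{nL})$ of $4\sqrt n\,\bar b$. It has the required properties, because $\langle e,\bar b\rangle=\sqrt n$ and $\|\bar b\|^2\le2L$. □

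# 4 What the Answers Reveal about the Chain

We need the following properties of a slightly tilted atom. The proof is in the Appendix.

**Lemma 4.1** *There is an absolute constant $c_0>0$ with the following property. Let $1/n\le\delta\le c_0$ and $\|W\|_\infty\le\delta\nu$. Give an atom the density proportional to $\exp\langle W,y\rangle$, and put $z:=y-\mathbb Ey$ and $\Pi:=I-\alpha_0\alpha_0^T$. Then:*

*(a) $\|N\,\mathbb Ezz^T-\Pi\|=O(\delta)$ and $\|\mathbb Ey\|_\infty\le2/n$.*

*(b) $\|\mathbb Ey-e/n-\Pi W/N\|=O(\delta\|W\|/N)$.*

*(c) $\mathbb E\exp\langle h,z\rangle\le\exp(\|h\|^2/N)$ whenever $\|h\|_\infty\le c_0\nu$.*

*(d) If $\|T\|\le1$, then $\langle z,Tz\rangle$ is sub-Gaussian about its mean, with variance parameter $O(1/\nu)$.*

Fix a deterministic algorithm. To pass to *$k$-coordinates*, multiply primal vectors by $B_kB_0^{-1}$ and dual vectors by its inverse. This maps queries to queries and depends only on the first $k$ blocks. Given these blocks, we thus have a fixed algorithm interacting with $B_k\hat S$.

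Fix $0\le t\le L$ and $0\le k\le L-2$. In this section $X,Y,P,D,J$ refer to the first $t$ answers, and $T_\lambda,g_\lambda$ to query $t+1$, all in $k$-coordinates. Let $\mathcal A$ be the event that

- (A1) $\|U_k^TX\|_F,\|V_k^TY\|_F\le w\zeta$ and $\|V_k^TX\|_F,\|U_k^TY\|_F\le\eta$;
- (A2) $\|D^T\alpha_0\|\le1/w$, and $\|Dc\|_\infty\le\phi\|c\|$ for all $c$.

For $k<j<L$, let $\mathcal Z_j\subset E_t$ be the set of vectors $\vartheta g_\lambda+T_\lambda h-Jh'$. Here $\lambda>0$, the vectors $h,h'$ lie in the span of links $k+1,\dots,j$, and $|\vartheta|,\|h\|,\|h'\|\le4/\eta$. For a large absolute constant $C$, let $\mathcal B$ be the event that

- (B1) $\|\Pi_{k+1}P\|_F\le C\zeta$;
- (B2) $\|\Pi_{k+1}T_\lambda\Pi_{k+1}\|\le|\operatorname{tr}T_\lambda|/N+C/w$ for all $\lambda>0$;
- (B3) $\|\Pi_{j+1}z\|\le C\zeta(1+\|z\|)$ for all $k<j<L$ and $z\in\mathcal Z_j$.

Condition (B1) improves on (A1) by a factor of order $w$. This will keep errors from accumulating.

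**Theorem 4.1** $\Pr(\mathcal G\cap\mathcal A\cap\mathcal B^c)\le\exp(-m/2)$.

**Proof.** Condition on the first $k$ blocks, which we may assume are compatible with $\mathcal G$. Let $\pi$ be the law of the remaining atoms. Let $\tau$ denote the first $t$ answers, and let $\mathbb E_0$ be the expectation over $\tau$ when the subspace has law $\mu$.

*Step 1: the likelihood ratio.* Apply Proposition 2.2 with $\Sigma=B_k^2$. We have $\Sigma^{-1}\succeq I-U_kU_k^T$ and $\Sigma\succeq I-V_kV_k^T$. Under (A1), the logarithm of the likelihood ratio is therefore at most

$$o(m)+\frac N4\big(\|U_k^TX\|_F^2+\|V_k^TY\|_F^2\big)+O(Nw^4\zeta^4)=\frac N2\|\Pi_kD\|_F^2+o(m).$$

On $\mathcal G$, we can write $\Pi_kD=\Psi a$ for a matrix $a$ with $\|a\|_F\le2w\zeta$. Since $\gamma Nw^2\zeta^2\le L^2$ by (3),

$$\frac N2\|\Pi_kD\|_F^2=N\langle\Psi a,D\rangle-\frac N2\|a\|_F^2+o(m).$$

Round $a$ to a fixed $N^{-2}$-net of this ball, which has $\exp(o(m))$ points. For each net point, put $Z_a(\tau):=\mathbb E_\pi\exp(N\langle\Psi a,D\rangle)$. Let $\pi_{a,\tau}$ be the distribution with density $\exp(N\langle\Psi a,D\rangle)/Z_a(\tau)$ with respect to $\pi$. Then

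$$\Pr(\mathcal G\cap\mathcal A\cap\mathcal B^c)\le\sum_a\exp\Big(o(m)-\frac N2\|a\|_F^2\Big)\,\mathbb E_0\big[\mathbf 1_{(A2)}\,Z_a(\tau)\,\pi_{a,\tau}(\mathcal G\cap\mathcal B^c)\big].\tag{5}$$

Write $\psi_i$ for a column of $\Psi$ from a block after the $k$th, and $a_i\in\mathbb R^t$ for the corresponding row of $a$. Under $\pi_{a,\tau}$ the atoms remain independent, and those of $\psi_i$ are tilted by $W_i:=NDa_i/\sqrt r$. By (A2) and (3), $\|W_i\|_\infty\le\nu/w$. So Lemma 4.1 applies with $\delta=1/w$.

*Step 2: the normalizing constants.* Let $\mathcal C$ be the event $\|\sum y\|_\infty\le2\ln n$. Under (A2), Lemma 4.1(a) and the matrix Chernoff bound give $\pi_{a,\tau}(\mathcal C)\ge1/2$. Hence, by Corollary 2.2 and (4),

$$\mathbb E_0[\mathbf 1_{(A2)}Z_a]\le2\,\mathbb E_\pi\big[\mathbf 1_{\mathcal C}\,\mathbb E_0\exp(N\langle\Psi a,D\rangle)\big]\le\exp(o(m))\,\mathbb E_\pi\Big[\mathbf 1_{\mathcal C}\exp\Big(\frac N2\|\Psi a\|_F^2\Big)\Big].$$

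Build $\Psi$ one atom at a time, starting from $\alpha_0$ and the first $k$ blocks. Initially $\|\Psi a\|_F^2\le(1+\gamma)\|a\|_F^2$. Adding an atom $y$ to column $i$ of a partial matrix $\Psi'$ increases the exponent by at most

$$\frac{N\|a_i\|^2}{2r}+\langle h,y-e/n\rangle,\qquad h:=\frac{N}{\sqrt r}\Psi'aa_i .$$

If the atoms of $\Psi'$ already violate $\mathcal C$, the contribution is zero. Otherwise, (3) and (4) give

$$\|h\|_\infty=O(\nu L^2w^2\zeta^2\ln n)=o(\nu),\qquad\|h\|^2/N=O(N\|a\|_F^2\|a_i\|^2\ln n/r).$$

Apply Lemma 4.1(c), with $W=0$, to each atom. Since $Nw^4\zeta^4\ln n=o(m)$, we obtain

$$\mathbb E_0[\mathbf 1_{(A2)}Z_a]\le\exp\Big(\frac N2\|a\|_F^2+o(m)\Big).$$

By (5), it remains to prove that $\pi_{a,\tau}(\mathcal G\cap\mathcal B^c)\le\exp(-m)$ under (A2).

*Step 3: linear functionals.* From now on we work under $\pi_{a,\tau}$. We say that a bound is *typical* if the probability that $\mathcal G$ holds and the bound fails is $O(\exp(-2m))$.

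Let $z_l$ be the centered atoms. Suppose each $h_l$ depends only on the earlier atoms, with $\sum\|h_l\|^2\le\rho_1^2$ and $\|h_l\|_\infty\le\rho_2$. By Lemma 4.1(c) and the exponential Markov inequality, typically

$$\Big|\sum_l\langle h_l,z_l\rangle\Big|=O(\rho_1\gamma+\rho_2m/\nu).\tag{6}$$

We claim that, for fixed $h_i$ with $\sum\|h_i\|^2\le1$, typically

$$\Big|\sum_i\langle h_i,\psi_i-\mathbb E\psi_i\rangle\Big|=O(\zeta).\tag{7}$$

In the semidefinite case this is (6) with $\rho_1=1$ and $\rho_2=r^{-1/2}$. In the linear case, the entries of the $h_i$ that exceed $m^{-1/2}$ in absolute value have total $\ell_1$ norm at most $\sqrt m$. On $\mathcal G$ they contribute $O(\sqrt{m/r}\ln n)=O(\zeta)$. For the other entries, use (6) with $\rho_2=(mr)^{-1/2}$.

Lemma 4.1(b) and (A2) give

$$\mathbb E\psi_i=Da_i+O(\|a_i\|/w).\tag{8}$$

In particular, $\|\mathbb E\psi_i\|=O(w\zeta)$. More importantly, the leading term of (8) lies in $\mathcal R(D)$. So if $D^Th_i=0$ for all $i$, then typically

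$$\Big|\sum_i\langle h_i,\psi_i\rangle\Big|=O(\zeta).\tag{9}$$

*Step 4: the three conditions.* On $\mathcal G$, the links after the $(j+1)$st are orthonormal combinations of the columns of $\Psi$ from the blocks after the $j$th, up to a Frobenius error $O(\gamma)$. It suffices to prove the bounds for these columns.

For (B1), apply (9) with $h_i=Pc_i$, where $(c_i)$ ranges over a $\frac12$-net of a sphere of dimension $O(L^2)$. Recall that $D^TP=0$.

The eigenvalues of $T_\lambda$ are monotone in $\lambda$. In an eigenbasis of $H'$, the squared coordinates of $g_\lambda$ are rational functions of degree $O(N)$. So both curves have length $N^{O(1)}$, whatever $H$ is. In particular, $\mathcal Z_j$ has a $\zeta$-net of size $N^{O(L)}$. This set is determined by $\tau$ and the first $j$ blocks, and it is orthogonal to $\mathcal R(D)$. Condition on these blocks, and apply (9) with $h_i=c_iz/\|z\|$, for $z$ and $(c_i)$ in nets. This gives (B3).

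For (B2), take $T$ in a $1/w$-net of the curve $T_\lambda$. For $i\ne i'$, conditioning on $\psi_{i'}$ and using (7) and (8) gives, typically, $\langle\psi_i,T\psi_{i'}\rangle=O(w\zeta)$. For a diagonal entry, on $\mathcal G$,

$$\langle\psi_i,T\psi_i\rangle=\frac1r\sum_l\langle z_l,Tz_l\rangle+\frac2r\sum_l\Big\langle z_l,T\sum_{l'<l}z_{l'}\Big\rangle+O(w\zeta),$$

where the sums run over the atoms of $\psi_i$. By Lemma 4.1(a) and (d), the first term is typically

$$\operatorname{tr}T/N+O\big(1/w+\sqrt{m/(\nu r)}\big)=\operatorname{tr}T/N+O(1/w).$$

On $\mathcal G$, the partial sums in the second term have norm $O(\sqrt{r\ln n})$, by (4) and (8). Stop the sum when this bound first fails, and apply (6). The second term is typically $O(L\zeta\sqrt{\ln n})$. Since $Lw\zeta=o(1/w)$, the matrix $(\langle\psi_i,T\psi_{i'}\rangle)$ has norm at most $|\operatorname{tr}T|/N+O(1/w)$.

We have used $\exp(o(m))$ typical bounds, so a union bound completes the proof. □

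# 5 The Progress of an Algorithm

We use hats for objects in $L$-coordinates, in which the subspace is $\hat S$. Given all the blocks, $\hat S$ has law $\mu$, so Section 2 applies in these coordinates. We measure progress beyond link $k$ after $t$ queries by

$$\Phi_t(k):=\eta^{-1}\big(\|U_k^T\hat X\|_F^2+\|V_k^T\hat Y\|_F^2\big)^{1/2}.$$

Let $\mathcal D$ be the event that, for all $t\le L$,

$$\|\Pi_0\hat D\|_F\le\gamma\qquad\text{and}\qquad\|\hat Dc\|_\infty\le\phi\|c\|/2\quad\text{for all }c.$$

By Corollary 2.2, $\Pr(\langle Z,\hat D\rangle\ge b)\le\exp(o(m)-Nb^2/4)$ whenever $\|Z\|_F=1$, $0<b\le1$, and $Z$ is determined by the blocks. The first condition needs a net of size $\exp(O(L^2))$. The second needs a net of vectors $c$ and atoms, of size $\exp(O(L+\nu+\ln n))$. Hence $\Pr(\mathcal D)=1-o(1)$.

**Lemma 5.1** *Suppose $\mathcal G$ and $\mathcal D$ hold and $\Phi_t(k)\le\sqrt w\,\zeta$. Then $\mathcal A$ holds for $(t,k)$. If (B1) also holds, then $\Phi_t(k+1)=O(\zeta)$.*

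**Proof.** Since $\hat X=\hat Y+\sqrt2\hat D$, we have $\|V_k^T\hat X\|_F=O(\gamma)$. Thus $B_k\hat X=\hat X+R$, where $R=\Pi_kR$ and both $\|R\|_F$ and $\|\Pi_k\hat X\|_F$ are $O(\sqrt w\zeta)$. The Gram matrix of $B_k\hat X$ is therefore $I+O(w\zeta^2)$, and

$$X=B_k\hat X\,(I+O(w\zeta^2)),\qquad Y=B_k^{-1}\hat Y\,(I+O(w\zeta^2)).$$

The second identity is proved in the same way, and the errors are in Frobenius norm. These identities give (A1). They also give $\Phi_t(k+1)=O(\|\Pi_{k+1}P\|_F+\eta)$, which proves the last assertion.

For a unit vector $c$, they show that $Dc=\hat Dc+\Psi c'+O(w\zeta^2)$ with $\|c'\|=O(\sqrt w\zeta)$. Hence $|\langle\alpha_0,Dc\rangle|=O(\sqrt w\zeta)\le1/w$. By (3) and (4), the last two terms have $\infty$-norm $o(\phi)$. This proves (A2). □

Let $q:=\lceil50/\varepsilon\rceil$. The next lemma shows that a query advances at most $q$ links.

**Lemma 5.2** *Let $t<L$ and $k+q\le L-2$. Condition on all the blocks and the first $t$ answers, and suppose $\mathcal A$ and $\mathcal B$ hold for $(t,k)$. With probability at least $1-\exp(-m/2)$,*

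$$\Phi_{t+1}(k+q)\le\Phi_t(k+1)+O(\zeta).$$

**Proof.** Let $(\hat x',\hat s')$ be the next reduced answer in $L$-coordinates. Apply Proposition 2.1 and concentration on the sphere. With the stated probability there is a balanced $\lambda$ for which $\xi:=\hat\xi_\lambda$ satisfies

$$\Big|\langle\xi,\hat T_\lambda\xi\rangle-\frac{\operatorname{tr}\hat T_\lambda}{N-2t}\Big|+|\langle\xi,\hat g_\lambda\rangle|+\|\Pi_kT_\lambda(I-\Pi_k)\xi\|=O(\gamma).\tag{10}$$

Indeed, for a fixed $\lambda$, a uniform unit vector violates (10) with probability at most $\exp(-m)$, since the last operator has rank at most $2L$. Proposition 2.1 loses only a factor $N^{O(L)}$.

Write $\xi=\tilde x-\tilde s$, where $(\tilde x,\tilde s)$ is a positive multiple of $(\lambda\hat x',\hat s')$. By (2), $\tilde x+\tilde s=\hat T_\lambda\xi+\hat\vartheta\hat g_\lambda$ with $|\hat\vartheta|\le2$. Balance gives $\langle\xi,\tilde x+\tilde s\rangle=O(1/N)$. So (10) implies $\operatorname{tr}\hat T_\lambda=O(N\gamma)$.

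Extend the reduced operators in $k$- and $L$-coordinates to $E$ by $\lambda I$. Each differs from the original $H$ by an operator of rank $O(L)$. Hence $T_\lambda-\hat T_\lambda$ has rank $O(L)$ and norm at most $2$. It follows that $\operatorname{tr}T_\lambda=O(N\gamma)$, and (B2) yields

$$\|\Pi_{k+1}T_\lambda\Pi_{k+1}\|=O(1/w).\tag{11}$$

Now put

$$p:=B_k\tilde x+B_k^{-1}\tilde s,\qquad d:=B_k\tilde x-B_k^{-1}\tilde s,\qquad a_j:=\eta^{-1}\big(\|U_j^T\tilde x\|^2+\|V_j^T\tilde s\|^2\big)^{1/2}.$$

For $j\ge k$, both $\|\Pi_jp\|$ and $\|\Pi_jd\|$ equal $a_j+O(\eta)$. The pair $(JB_k\tilde x,JB_k^{-1}\tilde s)$ is a multiple of $(\lambda x',s')$, where $(x',s')$ is the reduced answer in $k$-coordinates. By (2), $Jp=T_\lambda d+\vartheta g_\lambda$ with $|\vartheta|\le4/\eta$.

Fix $j$ with $k<j<k+q$. Delete from $p$ and $d$ their components along links $k+1,\dots,j$, obtaining

$$p_j:=(I-\Pi_k)p+\Pi_jp,\qquad d_j:=(I-\Pi_k)\xi+\Pi_jd .$$

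Both vectors have norm $O(1+a_j)$. Hence so does $z:=Jp_j-T_\lambda d_j$, and the preceding identity shows that $z\in\mathcal Z_j$. We have

$$\Pi_{j+1}p=\Pi_{j+1}z+\Pi_{j+1}(I-J)p_j+\Pi_{j+1}T_\lambda(I-\Pi_k)\xi+\Pi_{j+1}T_\lambda\Pi_jd .$$

The first term is $O(\zeta(1+a_j))$ by (B3). So is the second, because (A1) and (B1) give $\|\Pi_{k+1}(I-J)\|=O(\zeta)$. The last two terms are bounded by (10) and (11). Since $\zeta\le1/w$,

$$a_{j+1}=O(\zeta+a_j/w).$$

We start from $a_{k+1}\le\eta^{-1}\le n^{20}$, and $\zeta\ge1/n$. By the choice of $q$, $a_{k+q}=O(\zeta)$. The new columns of $\hat X$ and $\hat Y$ are the normalizations of $\tilde x$ and $\tilde s$, which have norm at least $1/2$. The lemma follows. □

**Proof of Theorem 1.1.** (a) By conditioning on the seed, we may assume that the algorithm is deterministic. Let $Q:=\lfloor(L-2)/q\rfloor$, and choose $c$ and $\kappa_0$ so that $c\kappa\le Q-1$. If the output is $x$, append the query $(I,x)$ unless its answer is already known. Then continue with arbitrary further queries. If $x\in S$, it lies in the span of the first $Q$ primal answers.

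We have $\Phi_0(0)=0$. Apply Lemma 5.1, Theorem 4.1 and Lemma 5.2 with $k=qt$, for $t=0,\dots,Q-1$. At each step, $\Phi_t(qt)\le\sqrt w\zeta$ implies $\Phi_{t+1}(q(t+1))=O(\zeta)$ with an absolute constant. The exceptional events have total probability at most $2L\exp(-m/2)$. So, with probability $1-o(1)$, the events $\mathcal G$ and $\mathcal D$ hold and

$$\Phi_Q(L-2)=O(\zeta).\tag{12}$$

Suppose that these hold and that $x$ is a $\kappa$-solution. Scale it so that $x=B_0\hat x$, where $\hat x=\hat Xh$ and $\|h\|=1$. Then $|\langle v_j,x\rangle|\le\eta$ for all $j$. By (12), $|\langle u_{L-1},x\rangle|=O(\zeta)$. For the vector $f$ of Lemma 3.2, we conclude that $\langle f,x\rangle=O(\zeta)$.

On the other hand, let $x_+$ be the projection of $x$ onto $K$. We have $\langle e,x_+\rangle\ge\langle e,x\rangle\ge0$ and $\kappa\ge72L$. Therefore

$$\langle f,x\rangle\ge\frac{\langle e,x_+\rangle}{3\sqrt n}-\sqrt{2L}\,\frac{\langle e,x\rangle}{\sqrt{\kappa n}}\ge\frac{\langle e,x_+\rangle}{6\sqrt n}\ge\frac{\|x\|_1}{12\sqrt n}.$$

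Finally, $x-\hat x\in\mathcal R(\Pi_0)$, so $\mathcal D$ gives

$$\frac1{\sqrt2}=\langle\hat x,\hat Dh\rangle\le\phi\|x\|_1+\gamma(\|x\|_1+1).$$

Thus $\|x\|_1\ge1/(4\phi)$. Together these estimates give $1=O(\zeta\phi\sqrt n)$, which contradicts (3). So the algorithm succeeds with probability $o(1)$. By Lemma 3.2, this remains true after conditioning on $S\in\mathcal S(\kappa)$.

(b) The function $F(x):=\frac12\operatorname{dist}(x,e+K)^2$ is convex and has a $1$-Lipschitz gradient. It vanishes at a point $b\in S$ with $\|b\|^2\le\kappa n$. Run the accelerated gradient method on $S$, starting from $0$. Each step takes one query with $H=I$, and after $j$ steps $F(x)\le2\|b\|^2/(j+1)^2$ (see [3, Theorem 4.4]).

For $j=\lceil4\kappa\rceil$ we get $\operatorname{dist}(x,e+K)\le\frac12\sqrt{n/\kappa}$. Hence $\langle e,x\rangle\ge n/2$ and $\operatorname{dist}(x,K)\le\frac12\sqrt{n/\kappa}$, so $x$ is a $\kappa$-solution. □

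Corollary 1.1 follows from part (a) with $\kappa=n^{\theta-\varepsilon}$.

# Appendix

**Proof of Lemma 4.1:** We prove (a) for all $\delta\ge1/n$ below a small absolute constant, and take $c_0$ to be half that constant.

In the linear case, each coordinate vector has probability $p_i=(1+O(\delta))/n$. So

$$\operatorname{Var}\langle h,y\rangle=\min_c\sum_ip_i(h_i-c)^2=(1+O(\delta))\|\Pi h\|^2/n,$$

which proves (a).

In the semidefinite case, we may assume that $W$ is diagonal. Let $\mathcal L:=\Delta+\nabla(u^TWu)\cdot\nabla$ on the unit sphere, where $\Delta$ now denotes the spherical Laplacian. Integration by parts gives $\mathbb E\mathcal Lf=0$ and $\mathbb E\|\nabla f\|^2=-\mathbb Ef\mathcal Lf$. For $f=u^TAu$ with $A$ symmetric,

$$\mathcal Lf=2\operatorname{tr}A-2nf+4(u^TAWu-f\,u^TWu).$$

Taking $f=u_i^2$ gives $\mathbb Eu_i^2=(1+O(\delta))/n$. The matrix $\mathbb Euu^T$ is diagonal by symmetry, so $\|\mathbb Ey\|_\infty\le2/n$.

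Let $A_0$ be traceless with $\|A_0\|_F=1$. Then $\mathbb Eu^TA_0u=O(\delta/\sqrt n)$. Subtract this multiple of $I$ to obtain $A$, with $\mathbb Ef=0$ and $\|A\|_F^2=1+O(\delta^2)$. Let $v$ be the norm of the covariance operator of $y$. Since $\|\nabla f\|^2=4(\|Au\|^2-f^2)$,

$$(2n+4)\,\mathbb Ef^2=\frac{4(1+O(\delta))}n+4\,\mathbb E[f\,u^TAWu]-4\,\mathbb E[f^2\,u^TWu].$$

Each of the last two terms is $O(\delta nv)$. Maximizing over $A_0$ gives $v=O(n^{-2})$ when $\delta$ is small. Substituting back gives $\mathbb Ef^2=(1+O(\delta))/N$, which proves (a).

The covariance operator is the Hessian of $W\mapsto\ln\int\exp\langle W,y\rangle\,dy$. Integrating (a) along the segment from $0$ to $W$ gives (b). Taylor's formula between $W$ and $W+h$, where the Hessian has norm at most $2/N$, gives (c).

In the linear case, (d) is Hoeffding's lemma. In the semidefinite case, $\langle z,Tz\rangle$ is an $O(1)$-Lipschitz function of $u$. The tilted measure has Bakry–Émery curvature at least $n-2-4\|W\|_\infty\ge n/2$. Under a curvature bound $\rho>0$, every $1$-Lipschitz function is sub-Gaussian with variance parameter $1/\rho$ [2, Chapter 5]. This proves (d). □
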